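\documentclass[twocolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\rd}{\Gamma^*_n}
\newcommand{\rs}{\gamma^*_{s,n}}
\newcommand{\rv}{\gamma^*_{v,n}}
\newcommand{\rgs}{\Upsilon_{s,n}}
\newcommand{\rgv}{\Upsilon_{v,n}}
\newcommand{\con}{\overline{\mathrm{con}}}

\begin{document}

\title{Differential entropy regions and finite quantisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Chan, Guo and Yeung.
The finite-valued differential entropy functions of $n$ random vectors and
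those of $n$ scalar random variables have the same closure, namely the
closed convex cone generated by discrete entropy functions and modular
functions. The proof consists of one limit and one construction. It uses
neither R\'enyi's quantisation theorem nor Chan's theorem on balanced
inequalities, and it needs no truncation or tail condition. We also note
that the scalar and vector regions are equal before closure, and recover
the known description of the multiplicative inequalities among the
principal minors of real positive definite matrices of order $n\le3$.
\end{abstract}

\section{Introduction}

Fix an integer $n\ge1$ and write $\N=\{1,\ldots,n\}$. For a real positive
definite $n\times n$ matrix $K$ and a set $\alpha\subseteq\N$, we write
$|K_\alpha|$ for the principal minor indexed by $\alpha$, with
$|K_\emptyset|=1$. Two classical relations among these minors are
\begin{enumerate}
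\item Hadamard's inequality
\begin{align}
|K|\le |K_{\{1\}}|\cdots|K_{\{n\}}|,
\end{align}
\item Koteljanskii's inequality
\begin{align}\label{eq:kot}
|K_{\alpha\cup\beta}|\,|K_{\alpha\cap\beta}|\le|K_\alpha|\,|K_\beta| .
\end{align}
\end{enumerate}

Both can be read as inequalities for the differential entropies of Gaussian
variables~\cite{CT88}. Chan, Guo and Yeung~\cite{CGY} studied all relations
of this kind in the geometric framework of~\cite{Yeung97}. Their main
theorem \cite[Theorem~6]{CGY}, restated below as Theorem~\ref{thm:main},
describes the closures of the scalar and vector differential entropy
regions in terms of the discrete one. Their proof quotes R\'enyi's
quantisation theorem~\cite{Renyi} and Chan's theorem on balanced
inequalities~\cite{Chan03}, and obtains convexity from a separate analysis
of mixtures of random vectors.

Our aim is to prove the theorem without these three steps. The idea is to
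approximate the difference $\sum_{i\in\alpha}h(X_i)-h(X_\alpha)$ instead
of the entropy $h(X_\alpha)$. This difference is the integral, against a
probability measure, of a function that is bounded below. A quantiser with
finitely many cells therefore suffices, whatever the tails of the density.
The individual tools are classical, and their sources are given at the end
of Section~\ref{sec:main}.

\section{Entropy function framework}

We keep the notation of~\cite{CGY}. A \emph{rank function} assigns a real
number to each subset of $\N$, and is regarded as a point of $\R^{2^n}$.
Given random variables $X_1,\ldots,X_n$, put $X_\alpha=(X_i,\,i\in\alpha)$.

\begin{definition}[Entropy regions]
A rank function $g$ is\footnote{Logarithms are binary, $0\log0=0$, and the
empty family has entropy $0$. Since $g$ is real-valued, all the entropies
involved are finite. In the continuous cases this means that each nonempty
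$X_\alpha$ has a density $p$ for which $p\log p$ is Lebesgue integrable.
Discrete alphabets may be countable; the proofs are unchanged if they are
required to be finite.}
\begin{enumerate}
\item \emph{entropic} if $g(\alpha)=H(X_\alpha)$ for all $\alpha$, where
the $X_i$ are discrete;
\item \emph{s-entropic} if $g(\alpha)=h(X_\alpha)$ for all $\alpha$, where
the $X_i$ are real scalars;
\item \emph{v-entropic} if $g(\alpha)=h(X_\alpha)$ for all $\alpha$, where
the $X_i$ are real vectors of arbitrary finite lengths.
\end{enumerate}
The sets of these functions are $\rd$, $\rs$ and $\rv$, respectively.
\end{definition}

\begin{definition}[Modular functions]
For $a\in\R^n$, the \emph{modular function} $\mu_a$ is given by
\[
\mu_a(\alpha)=\sum_{i\in\alpha}a_i .
\]
The modular function with $a_i=-1$ and all other weights zero is denoted
by $\phi^n_i$.
\end{definition}

A bar denotes closure, and $\con(\cdot)$ is the closed convex cone
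generated by its arguments. Put
\[
\Cn=\con(\overline{\rd},\phi^n_1,\ldots,\phi^n_n).
\]
The function $-\phi^n_i$ is entropic: let $X_i$ be a fair bit and the
other variables constant. Hence $\Cn$ contains every modular function, and
so it is the closure of the convex cone formed by the finite sums
\begin{align}\label{eq:form}
\sum_{k=1}^{\ell}t_kg_k+\mu_a,\qquad t_k\ge0,\ g_k\in\rd,\ a\in\R^n .
\end{align}

\section{Matching outer and inner bounds}\label{sec:main}

\begin{thm}[Chan, Guo and Yeung~\cite{CGY}]\label{thm:main}
For every $n\ge1$,
\[
\overline{\rv}=\overline{\rs}
=\con(\overline{\rd},\phi^n_1,\ldots,\phi^n_n).
\]
\end{thm}

We show that $\Cn$ is an outer bound on $\rv$ and an inner bound on
$\overline{\rs}$. Besides Jensen's inequality and Fatou's lemma, we use
the Lebesgue differentiation theorem \cite[Theorem~3.21]{Folland}: if $f$
is integrable on $\R^d$, then for almost every $x$, the mean of $f$ over a
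cube containing $x$ tends to $f(x)$ as the side of the cube tends to zero.

\begin{lemma}[Outer bound]\label{lem:outer}
$\rv\subseteq\Cn$.
\end{lemma}
\begin{IEEEproof}
Let $X_1,\ldots,X_n$ induce a $v$-entropic function. For a positive
integer $m$, form $Y^m_i$ by replacing each coordinate $x$ of $X_i$ with
$\lfloor mx\rfloor$, clipped to $[-m^2,m^2]$. Thus $Y_i^m$ takes finitely
many values. We claim that for each nonempty $\alpha$, as $m\to\infty$,
\begin{align}\label{eq:limit}
\sum_{i\in\alpha}H(Y^m_i)-H(Y^m_\alpha)\to
\sum_{i\in\alpha}h(X_i)-h(X_\alpha).
\end{align}
This proves the lemma, since it says that
\[
H(Y^m_\alpha)+\sum_{i\in\alpha}\bigl(h(X_i)-H(Y^m_i)\bigr)
\to h(X_\alpha),
\]
and the left side is an entropic function plus a modular one.

Let $P$ be the law of $X_\alpha$, and $Q$ the product of the laws of the
$X_i$, $i\in\alpha$. Call their densities $p$ and $q$. As $q(X_\alpha)>0$
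almost surely, $P$ has density $r=p/q$ with respect to $Q$. The quantiser
cuts the space into finitely many product cells. On each cell $B$ with
$Q(B)>0$, put $r_m=P(B)/Q(B)$, the $Q$-mean of $r$ over $B$. With
$\psi(t)=t\log t$, the two sides of \eqref{eq:limit} are
\[
\int\psi(r_m)\,dQ\qquad\text{and}\qquad\int\psi(r)\,dQ .
\]
Jensen's inequality on each cell gives
\[
\int\psi(r_m)\,dQ\le\int\psi(r)\,dQ .
\]
For large $m$, the cell containing a given point is a cube of side $1/m$.
The differentiation theorem, applied to $p$ and to $q$, therefore gives
$r_m\to r$ $Q$-almost everywhere. Since $\psi$ is continuous, $\psi\ge-1$
and $Q$ is a probability measure, Fatou's lemma gives
\[
\liminf_{m\to\infty}\int\psi(r_m)\,dQ\ge\int\psi(r)\,dQ ,
\]
and \eqref{eq:limit} follows.
\end{IEEEproof}

\begin{lemma}[Inner bound]\label{lem:inner}
$\Cn\subseteq\overline{\rs}$.
\end{lemma}
\begin{IEEEproof}
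It suffices to approximate a function $g$ of the form~\eqref{eq:form}. For
an integer $m>\sum_kt_k$, let $T$ equal $k\in\{1,\ldots,\ell\}$ with
probability $t_k/m$, and $0$ otherwise. Given $T=k\ge1$, let
$(V_1,\ldots,V_n)$ have entropy function $mg_k$, by taking $m$ independent
copies of a family that induces $g_k$. Given $T=0$, let it be constant.
Encode the pair $(T,V_i)$ injectively as an integer $Y_i$, and put
\[
Z_i=2^{a_i}(Y_i+U_i),
\]
where the $U_i$ are uniform on $[0,1)$ and independent of each other and
of $(Y_1,\ldots,Y_n)$.

For nonempty $\alpha$, each value $y$ of $Y_\alpha$ corresponds to its own
box of volume $2^{\mu_a(\alpha)}$, on which $Z_\alpha$ has the constant
density $2^{-\mu_a(\alpha)}\Pr\{Y_\alpha=y\}$. Hence
\begin{align*}
h(Z_\alpha)&=H(Y_\alpha)+\mu_a(\alpha)\\
&=H(T)+H(V_\alpha\mid T)+\mu_a(\alpha)\\
&=H(T)+g(\alpha).
\end{align*}
Finally, $H(T)\to0$ as $m\to\infty$.
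\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
A scalar is a vector of length one, and $\Cn$ is closed. The two lemmas
therefore give
$\overline{\rs}\subseteq\overline{\rv}\subseteq\Cn\subseteq\overline{\rs}$.
\end{IEEEproof}

\begin{remark}
The transfer principle of~\cite{Chan03} now comes out as a consequence. By
Theorem~\ref{thm:main} and~\eqref{eq:form}, an inequality
$\sum_\alpha c_\alpha g(\alpha)\ge0$ holds on $\rs$ exactly when it holds
on $\rd$ and its left side vanishes on modular functions. The latter
condition is balance: $\sum_{\alpha\ni i}c_\alpha=0$ for every $i$.
\end{remark}

Chan, Guo and Yeung observe that there is no evident way to turn a density
on $\R^d$ into one on $\R$ while keeping the entropies. The classical
device of interleaving digits (see~\cite{Pham} for the unit square) does
this, because the map need not be continuous. It sharpens the first
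equality of Theorem~\ref{thm:main}, and is independent of the proof above.

\begin{proposition}[Equality before closure]\label{prop:exact}
$\rv=\rs$.
\end{proposition}
\begin{IEEEproof}
Fix $d\ge1$ and a bijection $b:\Z^d\to\Z$. If no coordinate of $x\in\R^d$
is a dyadic rational, let $\varepsilon_{j,l}$ be the $l$th binary digit of
$x_j-\lfloor x_j\rfloor$, and set
\[
\theta(x)=b(\lfloor x\rfloor)
+\sum_{l\ge1}\sum_{j=1}^d\varepsilon_{j,l}\,2^{-(l-1)d-j}.
\]
This map is injective. Its image consists of the reals whose binary digits
are not eventually constant along any residue class of positions modulo
$d$. So its domain and image are Borel sets with null complements. Apart
from these null sets, $\theta$ matches the dyadic cubes of side $2^{-l}$
one-to-one with the dyadic intervals of length $2^{-ld}$, for every
$l\ge0$. These two families generate the Borel sets and determine Lebesgue
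measure. Hence $\theta$ and $\theta^{-1}$ are measurable and preserve
measure.

Now let $X_1,\ldots,X_n$ induce $g\in\rv$, and apply to each $X_i$ the map
for its dimension. For nonempty $\alpha$, the product $\Theta$ of the maps
with $i\in\alpha$ is again invertible and measure preserving, up to null
sets. If $X_\alpha$ has density $p$, then $\Theta(X_\alpha)$ has density
$p\circ\Theta^{-1}$, and $\int\psi(p\circ\Theta^{-1})=\int\psi(p)$. The
resulting scalars thus induce $g$, so $\rv\subseteq\rs$. The reverse
inclusion is trivial.
\end{IEEEproof}

We close the section by relating the proof to earlier work. The quantity
in \eqref{eq:limit} is known as total correlation, or multi-information.
The limit is a case of the theorems of Gelfand, Yaglom, Perez and Dobrushin
on relative entropy and finite partitions \cite[Ch.~7]{Gray}, and pairing
Jensen's inequality with Fatou's lemma is a standard way to prove such
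limits. Austin~\cite{Austin} uses finite partitions to carry inequalities
for total correlation over to general alphabets. In Lemma~\ref{lem:inner},
the rarely active switch $T$ comes from Zhang and Yeung's proof that
$\overline{\rd}$ is a convex cone~\cite{ZY97}, and \cite{CGY} uses a
continuous version of it. Spreading an integer over an interval is the
device of \cite{Chan03} and \cite[Lemma~5]{CGY}.

Our contribution is to combine these tools into a single cycle of
inclusions. The product of the marginals replaces Lebesgue measure as the
reference, which removes the need for R\'enyi's theorem. The switch is
applied while the variables are still discrete, so that sums, positive
multiples and modular terms are realised by one exact formula. Convexity of
$\overline{\rv}$ and Chan's theorem then require no argument of their own.

\begin{remark}\label{rem:renyi}
The change of reference measure also removes a restriction. For $X$ in
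$\R^d$, R\'enyi's formula
\[
H(\lfloor mX\rfloor)-d\log m\to h(X)
\]
requires $H(\lfloor X\rfloor)<\infty$. This hypothesis is omitted in
\cite[Proposition~4]{CGY}, and it is known not to follow from the
finiteness of $h(X)$~\cite{Renyi,Koch}. For example, let $(p_k)_{k\ge1}$
be a probability distribution of infinite entropy, and let $X$ be uniform
on $\bigcup_k[k,k+p_k)$. Then $h(X)=0$, whereas
$H(\lfloor mX\rfloor)\ge H(\lfloor X\rfloor)=\infty$ for every positive
integer $m$. A proof through R\'enyi's formula thus needs a further step,
such as the truncation that Makkuva and Wu~\cite{MW} carry out for sums of
independent variables. Lemma~\ref{lem:outer} covers such densities
directly.
\end{remark}

\section{Bounds for determinant inequalities}

For completeness, we derive the bounds of \cite{CGY} on determinant
inequalities, including their tightness for $n\le3$.

\begin{definition}[Gaussian and representable functions]
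The subsets of $\rs$ and $\rv$ induced by jointly Gaussian families are
denoted by $\rgs$ and $\rgv$. A rank function $g$ is
\emph{s-representable} if there is a real matrix $A$ with $n$ rows such
that, for every $\alpha$, the rows indexed by $\alpha$ have rank
$g(\alpha)$. These functions form the set $\Omega_{s,n}$.
\end{definition}

A scalar Gaussian family with covariance $K/(2\pi e)$ has
$h(X_\alpha)=\frac12\log|K_\alpha|$. Taking logarithms, we see that
\begin{align}\label{eq:det}
\prod_{\alpha\subseteq\N}|K_\alpha|^{c_\alpha}\ge1
\end{align}
holds for all real positive definite $K$ exactly when
$\sum_\alpha c_\alpha g(\alpha)\ge0$ on $\con(\rgs)$. Let $\Sn$ be the
cone of submodular rank functions vanishing at $\emptyset$.

\begin{cor}[Bounds and tightness~\cite{CGY}]\label{cor:det}
For every $n\ge1$,
\begin{multline}\label{eq:chain}
\con(\Omega_{s,n},\phi^n_1,\ldots,\phi^n_n)\subseteq\con(\rgs)\\
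\subseteq\con(\rgv)\subseteq\con(\rs)=\Cn\subseteq\Sn .
\end{multline}
For $n\le3$, all these cones are equal.
\end{cor}
\begin{IEEEproof}
Diagonal matrices show that $\rgs$ contains every modular function. If $A$
represents $g$, take $K=I+tAA^\top$ with $t>0$, as in~\cite{CGY}. Then
$|K_\alpha|$ is a polynomial in $t$ of degree $g(\alpha)$, so
$\log|K_\alpha|/\log t\to g(\alpha)$ as $t\to\infty$. This gives the first
inclusion. The remaining relations follow from
$\rgs\subseteq\rgv\subseteq\rv$, Theorem~\ref{thm:main} and the
submodularity of Shannon entropy.

For $n\le3$, we must show that each $g\in\Sn$ lies in the first cone. That
cone contains the functions $u_\beta(\alpha)=\min\{1,|\alpha\cap\beta|\}$,
represented by the indicator column of $\beta$. As $u_{\{i\}}=-\phi^n_i$,
it contains all modular functions. For $n=1$, $g$ is modular. For $n=2$,
$g$ is a modular function plus $(g(1)+g(2)-g(12))u_\N$, and the
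coefficient is nonnegative.

For $n=3$, the cone also contains $w(\alpha)=\min\{2,|\alpha|\}$,
represented by the rows $(1,0)$, $(0,1)$, $(1,1)$. With $\{i,j,k\}=\N$,
put
\begin{align*}
b_k&=g(i)+g(j)-g(ij),\\
\delta&=\sum_i g(i)-\sum_{i<j}g(ij)+g(\N).
\end{align*}
Submodularity gives $b_k\ge0$ and
\[
b_k-\delta=g(ik)+g(jk)-g(k)-g(\N)\ge0 .
\]
On functions vanishing at $\emptyset$, the linear map
$g\mapsto(b_1,b_2,b_3,\delta)$ has the modular functions as its kernel. It
sends $u_{\N\setminus\{k\}}$ to the $k$th unit vector, $u_\N$ to
$(1,1,1,1)$, and $w$ to $(0,0,0,-1)$. Writing
$\delta^\pm=\max\{\pm\delta,0\}$, we conclude that $g$ is a modular
function plus
\[
\sum_{k=1}^3(b_k-\delta^+)\,u_{\N\setminus\{k\}}
+\delta^+u_\N+\delta^-w ,
\]
in which every coefficient is nonnegative.
\end{IEEEproof}

By Farkas' lemma, every valid inequality \eqref{eq:det} with $n\le3$ is
therefore a product of nonnegative powers of instances of~\eqref{eq:kot}.

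\begin{remark}
The generators used for $n=3$ are familiar from the description of
$\overline{\Gamma^*_3}$ in~\cite{ZY97}. Other treatments of the case $n=3$
are due to Johnson and Barrett~\cite{JB} and to Shadbakht and
Hassibi~\cite{SH}. For $n\ge4$, Sun~\cite{Sun} shows that the inclusion
$\con(\rgv)\subseteq\Cn$ is strict, and Boege and Bouthat~\cite{BB} show
that the cone of valid inequalities \eqref{eq:det} is not polyhedral.
\end{remark}

\section{Conclusion}

We proved the theorem of Chan, Guo and Yeung from two inclusions. Finite
quantisers approximate every finite-valued differential entropy function
by discrete entropy functions plus modular terms. Conversely, piecewise
constant densities of scalar variables approximate every nonnegative
combination of such functions. Interleaving digits shows further that the
scalar and vector regions are equal before closure. That argument does not
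preserve Gaussianity, so it does not decide whether the scalar and vector
Gaussian cones agree for $n\ge4$.

\end{document}
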